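# The Price of Hidden Privacy Requirements in Data Auctions

Claude

*Autonomous unpublished manuscript*

## Abstract

A single-minded data owner sells her record only under a differential privacy guarantee of her choosing. The SingleMindedQuery auction of Zhang, Beltran and Liu takes these requirements at face value and leaves the strategic case open. We determine how much accuracy is lost when owners may demand more privacy than they need. The setting is Bayesian, with $n$ independent owners, a budget in expectation, and requirements $\varepsilon_i\le1$ that must be met conditional on who is selected. Accuracy is the root mean squared error of a linear predictor on worst-case bounded data, which may depend on the requirements.

In the worst case, hiding the requirements multiplies the optimal error by $\Theta(n^{1/5})$ if each valuation is independent of its owner's requirement, and by $\Theta(\sqrt{n\log n})$ in general. Both lower bounds hold for count queries, against all mechanisms and estimators. They rest on a constant-factor characterisation of the accuracy that given selection probabilities allow. We also show that for counts, maximising purchased privacy, the principle behind SingleMindedQuery, loses a factor $\Theta(n^{2/3})$ over general valuation priors and $\Omega(\sqrt n)$ already for uniform ones.

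## 1 Introduction

A broker who wants a statistic of privately held records must pay their owners and protect them. Ghosh and Roth (2011) treated protection as a commodity with a price per unit. Zhang, Beltran and Liu (2020), henceforth ZBL, proposed instead that owners are *single-minded*: owner $i$ has a valuation $\theta_i$ for her record and a non-negotiable privacy requirement $\varepsilon_i$. Their SingleMindedQuery (SMQ) mechanism elicits the valuations and maximises the expected purchased privacy, which is the sum of $\varepsilon_i$ over the selected owners. They assume that requirements are announced honestly and ask what happens otherwise.

At first sight little should happen. SMQ makes better offers to more tolerant owners, so feigning strictness seems unprofitable. An accurate broker, however, may need to do the opposite. A record collected with probability $\pi$ must be weighted by $1/\pi$, and protecting it then takes noise of scale $1/(\pi\varepsilon_i)$. Strict owners therefore have to be sampled *more* often, which means making them better offers. Everybody else then wants to pose as strict.

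**Contribution.** Let $\mathrm{OPT}_{\rm pub}$ and $\mathrm{OPT}_{\rm hid}$ be the least errors attainable within the budget when requirements are public and hidden, respectively. Valuations are hidden in both cases. Under the assumptions of Section 3 we prove the following.

1. The best error allowed by given selection probabilities is determined, up to a universal constant, by a convex system of inequalities (Theorem 1). For finite type spaces this yields a constant-factor optimal mechanism with hidden requirements (Corollary 1).
2. If valuations are independent of requirements, the worst-case ratio $\mathrm{OPT}_{\rm hid}/\mathrm{OPT}_{\rm pub}$ for linear predictors is $\Theta(n^{1/5})$ (Theorems 2 and 4). Two privacy levels and uniform valuations attain it. For counts with identically distributed owners we find the whole trade-off: a public error $\alpha\le n$ becomes, in the worst case and up to constants,
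$$
g(\alpha)=\begin{cases}\alpha & \alpha\le n^{1/2},\\ \alpha^3/n & n^{1/2}\le\alpha\le n^{3/5},\\ \sqrt{n\alpha} & \alpha\ge n^{3/5}.\end{cases}
$$
3. If valuations and requirements may be correlated, the worst-case ratio is $\Theta(\sqrt{n\log n})$ (Theorems 3 and 5).
4. For counts with public requirements, maximising purchased privacy loses a factor $\Theta(n^{2/3})$ in the worst case over valuation priors. SMQ loses $\Omega(\sqrt n)$ with uniform valuations, whichever estimator follows it (Theorem 6).

The constants are not optimised, so the separations should be read asymptotically.

**Related work.** ZBL show that a large amount of purchased privacy is necessary for accuracy. They give no converse, and Theorem 6 measures how far the converse fails. Dandekar, Fawaz and Ioannidis (2012) approximate the best accuracy for linear predictors within a class of Laplace estimators. Fallah et al. (2024) combine minimax estimation with Bayesian mechanism design, for i.i.d. data and a one-dimensional cost per unit of privacy.

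Two lines of work are closest to Theorem 1. Chaudhuri and Courtade (2025) obtain minimax rates for worst-case data correlated with privacy demands, when every record is available. Roth and Schoenebeck (2012) and Chen et al. (2018) optimise truthful surveys for the unbiased estimator of Horvitz and Thompson (1952), without differential privacy. Our estimator combines the down-weighting of the first line with the inverse probability weights of the second. The interaction of such weights with individual privacy loss is also studied by Fay, Mair and Sjölund (2023). Our lower bounds use Le Cam's two-point method.

Cyffers and Ziani (2026) show that, for a given i.i.d. sample, personalised affine estimators of the mean beat a single privacy threshold by at most a polylogarithmic factor. Our polynomial gaps arise earlier, when the sample is bought. Our incentive constraints are the procurement analogue of those in the FedEx problem (Fiat et al., 2016; Devanur et al., 2020), where the objective is revenue. We know of no earlier bound on $\mathrm{OPT}_{\rm hid}/\mathrm{OPT}_{\rm pub}$.

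## 2 Preliminaries

**PDP queries.** A dataset is a vector $d\in[0,1]^n$. A *linear predictor* is $\varphi(d)=\sum_iw_id_i$ with public weights $w_i>0$. Negative weights are handled by replacing $d_i$ with $1-d_i$. The *count query* has all $w_i=1$.

A randomised function is *$\varepsilon$-PDP* (personalised differentially private) if changing $d_i$ changes the probability of any event by a factor of at most $e^{\varepsilon_i}$ (Jorgensen, Yu and Cormode, 2015). The two output laws are then within total variation distance $1-e^{-\varepsilon_i}\le\varepsilon_i$. Adding Laplace noise $\mathrm{Lap}(t)$, of variance $2t^2$, to $\sum_i c_id_i$ is $\varepsilon$-PDP whenever $|c_i|\le t\varepsilon_i$ for all $i$.

**Procurement mechanism.** Each owner reports a valuation $\psi$ and a requirement $\eta$. A randomised mechanism then chooses selections $q_i\in\{0,1\}$ and payments $p_i$. Its *interim rule* consists of the expectations $Q_i(\psi,\eta)$ and $P_i(\psi,\eta)$ of $q_i$ and $p_i$ when the other owners are truthful. Put $U_i(\theta,\eta)=P_i(\theta,\eta)-\theta Q_i(\theta,\eta)$. A mechanism is *feasible* if it satisfies:

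- **Incentive compatibility (IC):** $U_i(\theta,\eta)\ge P_i(\psi,\eta')-\theta Q_i(\psi,\eta')$ for all $\theta,\psi,\eta$ and all permitted $\eta'$. With *public* requirements only $\eta'=\eta$ is permitted. With *hidden* requirements every $\eta'\le\eta$ is permitted.
- **Individual rationality (IR):** $U_i(\theta,\eta)\ge0$.
- **Budget feasibility (BF):** $\mathbb E\sum_ip_i\le B$.

Any interim rule has a *separable* implementation: select owner $i$ with probability $Q_i(\psi,\eta)$ using an independent coin, and pay her $P_i(\psi,\eta)$. This preserves feasibility.

## 3 Privacy-aware data owners

We work in the model of ZBL, with a prior over requirements added.

**(A1)** The types $(\theta_i,\varepsilon_i)$ are independent across owners, with known priors. Valuations lie in a bounded subset of $[0,\infty)$. Each $\varepsilon_i$ takes finitely many values in $(0,1]$. We speak of *product priors* if $\theta_i$ is independent of $\varepsilon_i$ for every $i$.

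**(A2)** Owner $i$ has utility $p_i-\theta_iq_i$. She never announces $\eta>\varepsilon_i$, since she would then be promised less protection than she needs.

**(A3)** The guarantee applies to the collected dataset. The *transcript* consists of the reports and the coins and outcome of the procurement. Conditional on the transcript, the output is a PDP function of the selected entries, at the announced levels.

**(A4)** Entries are verifiable and are seen only after procurement. They may depend arbitrarily on the requirement vector $\varepsilon$. Given $\varepsilon$, they are independent of the valuations and of all coins.

*Remark.* (A3) reflects ZBL's accounting, in which a selected owner gives up $\varepsilon_i$ and an unselected one gives up nothing. (A4) reflects their definition of accuracy, which ranges over all datasets for given requirements. As in their work, PDP protects the entries but not the requirements themselves.

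## 4 Data query mechanism

A *data query mechanism* $A$ is a procurement mechanism followed by any query that obeys (A3). We also write $A$ for its output.

**Definition 1.** The *error* of $A$ under truthful reports is given by
$$\mathrm{Err}(A)^2=\mathbb E_\varepsilon\sup_{d}\mathbb E\big[(A-\varphi(d))^2\mid\varepsilon\big].$$
The quantities $\mathrm{OPT}_{\rm pub}$ and $\mathrm{OPT}_{\rm hid}$ are the infima of the error over feasible mechanisms in the two models. The *rates* of $A$ are $\pi_i(\eta)=\Pr(q_i=1\mid\varepsilon_i=\eta)$.

For a function $f$ of pairs $(i,\eta)$, write $\langle f\rangle=\sum_i\mathbb E f_i(\varepsilon_i)$. Inside the brackets, $w$ and $\varepsilon$ denote the functions $w_i$ and $\eta$. Thus $\langle1\rangle=n$, and the expected purchased privacy is $\langle\varepsilon\pi\rangle$. Define
$$
V(z,\pi)=\frac{z^2}{\pi}-2z+1=\frac{z^2(1-\pi)}{\pi}+(1-z)^2=\frac{(z-\pi)^2}{\pi}+1-\pi, \tag{1}
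$$
with $0/0=0$. This function is jointly convex.

**Definition 2.** A *certificate* for $\pi$ at level $t\ge\max_iw_i$ is a function $z$ with values in $[0,1]$ such that
$$
\text{(C1) }\ \langle w(1-z)\rangle\le t,\qquad
\text{(C2) }\ \langle w^2V(z,\pi)\rangle\le t^2,\qquad
\text{(C3) }\ wz\le t\pi\varepsilon\ \text{ pointwise}.
$$

The three conditions control bias, sampling error and noise. The next lemma shows that no estimator escapes them.

**Lemma 1.** Let $A$ have rates $\pi$ and error $\alpha$. Let $L=\{\pi\le1/2\}$, and let $u$ take values in $[0,1]$.

(a) $\max_iw_i\le4\alpha$ and $\langle w^2(1-\pi)\rangle\le4\alpha^2$.

(b) If $\langle\pi\varepsilon u\rangle\le1/2$, then $\langle wu\rangle\le72\alpha$.

(c) If $u$ vanishes outside $L$ and $\langle\pi u^2\rangle\le1/2$, then $\langle wu\rangle\le32\alpha$.

*Proof.* (a) Let $\nu_0,\nu_1$ be the output laws on the zero dataset and on the $i$th unit vector. Since $\varepsilon_i\le1$, we have $\nu_1\ge\nu_0/3$. Hence
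$$2\alpha^2\ge\tfrac13\int\big(x^2+(x-w_i)^2\big)\,d\nu_0\ge w_i^2/6 .$$
Next let the entries be independent fair bits. The unselected ones remain so given everything the broker sees. Therefore $\alpha^2\ge\mathbb E\sum_iw_i^2(1-q_i)/4$.

For (b) and (c), consider two ways of drawing the data. Suppose that $\varphi$ has means $\Delta$ apart and variance at most $\sigma^2$ under each, and that the output laws are within total variation distance $1/2$. The two probabilities that $A$ misses the respective mean by at least $\Delta/2$ then sum to at least $1/2$. By the triangle inequality in $L^2$ and Markov's inequality, each is at most $4(\alpha+\sigma)^2/\Delta^2$. So
$$\Delta\le4(\alpha+\sigma). \tag{2}$$

(b) Compare $d=0$ with independent entries $d_i\sim\mathrm{Bernoulli}(u_i(\varepsilon_i))$. Fix the transcript and $d$, and change one entry at a time. By (A3), the output law moves by at most $\sum_iq_i\varepsilon_id_i$ in total variation. This has expectation $\langle\pi\varepsilon u\rangle\le1/2$. Here $\Delta=\langle wu\rangle$, and by (a) we may take $\sigma^2=4\alpha\Delta$. Now (2) reads $\Delta\le4\alpha+8\sqrt{\alpha\Delta}$, which gives $\Delta\le72\alpha$.

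(c) Set $d_i=0$ if $(i,\varepsilon_i)\notin L$. On $L$, compare independent $\mathrm{Bernoulli}((1+u)/2)$ entries with fair bits. One such entry has Kullback–Leibler divergence at most its $\chi^2$-divergence, which is $u^2$. The transcript and the selected entries together therefore have divergence at most $\langle\pi u^2\rangle\le1/2$. Pinsker's inequality bounds the total variation distance by $1/2$. Here $\Delta=\langle wu\rangle/2$, and the variances are at most $\langle w^2\mathbf 1_L\rangle\le8\alpha^2$ by (a). Apply (2). ∎

**Theorem 1.**

(i) If $A$ has rates $\pi$ and error $\alpha$, then $\pi$ has a certificate at level $150\alpha$.

(ii) Let $z$ be a certificate for $\pi$ at level $t$. After any separable procurement with rates $\pi$, the query
$$
\sum_{i:\,q_i=1}\frac{w_i\,z_i(\varepsilon_i)}{\pi_i(\varepsilon_i)}\,d_i+\mathrm{Lap}(t) \tag{3}
$$
obeys (A3) and has error at most $2t$.

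*Proof.* (i) Put $t=150\alpha$, $K=\{w\le t\pi\varepsilon\}$ and $z=\mathbf 1_K$. Then (C3) holds, and $t\ge\max_i w_i$ by Lemma 1(a).

Suppose $\langle w\mathbf 1_{K^c}\rangle>75\alpha$. Scale $\mathbf 1_{K^c}$ down to a function $u$ with $\langle wu\rangle=75\alpha$. Then $\langle\pi\varepsilon u\rangle\le\langle wu\rangle/t=1/2$, contradicting Lemma 1(b). So $\langle w\mathbf 1_{K^c}\rangle\le75\alpha$, which gives (C1).

Let $u=w/(t\pi)$ on $K\cap L$ and $u=0$ elsewhere. Then $u\le1$. With $v=\langle\pi u^2\rangle$ we have $\langle wu\rangle=tv$. If $v>1/2$, then Lemma 1(c) applied to $u/\sqrt{2v}$ gives $t\sqrt{v/2}\le32\alpha$, which is false. So $v\le1/2$.

Now split $\langle w^2V\rangle$ into three parts.

- On $K\cap L$ we have $V\le1/\pi$, contributing at most $t^2v\le t^2/2$.
- On $K\setminus L$ we have $V\le2(1-\pi)$, contributing at most $8\alpha^2$.
- On $K^c$ we have $V=1$, contributing at most $4\alpha\cdot75\alpha$.

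The total is below $t^2$, which gives (C2).

(ii) Privacy follows from (C3). Given $\varepsilon$, the $q_i$ are independent. So for every $d$ the conditional mean squared error is at most
$$X^2+\sum_i\frac{w_i^2z_i^2(1-\pi_i)}{\pi_i}+2t^2,\qquad X=\sum_iw_i(1-z_i),$$
where $z_i$ and $\pi_i$ are evaluated at $\varepsilon_i$. By (C1) and independence, $\mathbb EX^2\le t^2+\langle w^2(1-z)^2\rangle$. By (1) and (C2), the squared error is at most $4t^2$. ∎

**Corollary 1.** Suppose the type spaces are finite, and fix either the public or the hidden model. Let $t^*$ be the infimum of the levels at which some feasible interim rule has a certificate. Then the optimal error lies in $[t^*/150,\,2t^*]$, and $t^*$ can be approximated by bisection over second-order cone programs of polynomial size.

*Proof.* The bounds follow from Theorem 1 and separable implementation. For fixed $t$, the conditions IC, IR, BF, (C1) and (C3) are linear in $(Q,P,z)$. Condition (C2) becomes linear after adding variables $y\ge0$ with cone constraints $z^2\le y\pi$. ∎

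## 5 PooledQuery (PQ)

We now convert a mechanism for public requirements into one for hidden requirements. Assume product priors. PQ offers each owner the average of the deals she might have received, and uses her announced requirement only to decide whether her entry is counted.

**Algorithm 1: PooledQuery.** The input is a feasible public rule $(Q,P)$ with rates $\pi$, a certificate $z$ at level $t$, and a parameter $\rho\ge4$.

1. Let $\bar Q_i(\psi)$, $\bar P_i(\psi)$, $\bar\pi_i$ and $\bar z_i$ be the averages of $Q_i(\psi,\varepsilon_i)$, $P_i(\psi,\varepsilon_i)$, $\pi_i(\varepsilon_i)$ and $z_i(\varepsilon_i)$ over $\varepsilon_i$.
2. Run $(\bar Q,\bar P)$ separably.
3. Set $z'_i(\eta)=\bar z_i$ if $w_i\bar z_i\le\rho t\bar\pi_i\eta$, and $z'_i(\eta)=0$ otherwise.
4. Release (3) with $(z',\bar\pi,\rho t)$ in place of $(z,\pi,t)$.

Averaging preserves IR and the IC inequalities for valuations. The announced requirement affects neither selection nor payment. Because the priors are products, the expected payment is unchanged and owner $i$ has rate $\bar\pi_i$ at every requirement. So PQ is feasible with hidden requirements.

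**Lemma 2.** Let $N=\{i:0<\bar\pi_i<2/\rho\}$. The function $z'$ is a certificate for $\bar\pi$ at level $\rho t$ provided that
$$
3t+\frac1\rho\sum_{i\in N}w_i\bar z_i\le\rho t. \tag{4}
$$

*Proof.* (C3) holds by construction. By linearity and Jensen's inequality,
$$
\sum_iw_i(1-\bar z_i)\le t,\qquad\sum_iw_i^2V(\bar z_i,\bar\pi_i)\le t^2. \tag{5}
$$
Let $S_i=\{\eta:w_i\bar z_i>\rho t\bar\pi_i\eta\}$ and $s_i=\Pr(\varepsilon_i\in S_i)$. If $\bar\pi_i=0$, then $\bar z_i=0$ and $s_i=0$. Otherwise, for $\eta\in S_i$, condition (C3) for $z$ gives
$$z_i(\eta)\le \frac{t\pi_i(\eta)\eta}{w_i}\le\frac{\pi_i(\eta)}{\rho\bar\pi_i}.$$
Consequently
$$
s_i=\mathbb E[(1-z_i)\mathbf 1_{S_i}]+\mathbb E[z_i\mathbf 1_{S_i}]\le1-\bar z_i+\frac{\min\{\bar\pi_i,s_i\}}{\rho\bar\pi_i}.
$$
So $s_i\le2(1-\bar z_i)$ for $i\notin N$, and $s_i\le1-\bar z_i+1/\rho$ for $i\in N$. It follows that
$$\langle w(1-z')\rangle=\sum_iw_i(1-\bar z_i)+\sum_iw_i\bar z_is_i$$
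is at most the left side of (4). This proves (C1).

Finally, $V(z',\bar\pi)\le V(\bar z,\bar\pi)+(1-z')$. Using (5), (C1) and $w_i\le t$, we get $\langle w^2V(z',\bar\pi)\rangle\le t^2+\rho t^2\le\rho^2t^2$. ∎

**Theorem 2.** For product priors and every linear predictor,
$$\mathrm{OPT}_{\rm hid}\le1200\,n^{1/5}\,\mathrm{OPT}_{\rm pub}.$$
For the count query with identical product priors, $\mathrm{OPT}_{\rm hid}=O(g(\mathrm{OPT}_{\rm pub}))$.

*Proof.* Take a feasible public mechanism with error $\alpha$ and its certificate at level $t=150\alpha$. On $N$ we have $\bar\pi_i<1/2$, so $\bar z_i^2/\bar\pi_i\le2V(\bar z_i,\bar\pi_i)$ by (1). Cauchy–Schwarz and (5) give
$$
\sum_{i\in N}w_i\bar z_i\le\Big(\sum_{i\in N}\frac{w_i^2\bar z_i^2}{\bar\pi_i}\Big)^{1/2}\Big(\sum_{i\in N}\bar\pi_i\Big)^{1/2}\le2t\sqrt{n/\rho}.
$$
Hence (4) holds for $\rho=4n^{1/5}$. By Theorem 1(ii), PQ has error at most $2\rho t$.

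For counts with identical priors, first average $(Q,P,z)$ over the owners. This preserves feasibility and, by convexity, the certificate. Now $\bar\pi_i$ and $\bar z_i$ do not depend on $i$.

The sum in (4) is at most $n$, so $\rho=4+\sqrt{n/t}$ always works. This value is below $6$ when $t>n/2$. When $t\le n/2$, (5) gives $\bar z_i\ge1/2$ and then $1/\bar\pi_i\le1+4t^2/n$. In that case $\rho=4+8t^2/n$ makes $N$ empty and also works. The error is therefore at most
$$2t\big(6+\min\{8t^2/n,\sqrt{n/t}\}\big)=O(g(\alpha)).\qquad∎$$

For correlated types, pooling can exceed the budget. A random take-it-or-leave-it price replaces it.

**Theorem 3.** For all priors satisfying (A1) and every linear predictor,
$$\mathrm{OPT}_{\rm hid}\le2400\sqrt{n(2+\ln n)}\;\mathrm{OPT}_{\rm pub}.$$

The proof is in Appendix A.

## 6 Results on hard instances

All instances in this section use the count query. By (1), a certificate at level $t$ then satisfies
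$$
\langle z^2/\pi\rangle\le t^2+n. \tag{6}
$$

**Instance 1: Product priors.** Fix $a\in[\sqrt n,n]$ and put
$$
\rho=\min\{a^2/n,\sqrt{n/a}\}\ge1,\qquad\eta_0=\frac{a}{n\rho},\qquad B=\frac{4n^2}{a^2}.
$$
Note that $a\rho=g(a)$. Each owner is *strict*, with requirement $\eta_0$, with probability $1/\rho$. Otherwise her requirement is $1$. Independently, her valuation is uniform on $[1,2]$.

The next lemma says that the broker pays every owner for the rate she wants from strict ones.

**Lemma 3.** In Instance 1, every feasible mechanism for hidden requirements has $\sum_i\pi_i(\eta_0)\le B$.

*Proof.* IC for valuations gives the envelope formula $U_i(\theta,\eta)=U_i(2,\eta)+\int_\theta^2Q_i(s,\eta)\,ds$ (Myerson, 1981). In particular, $U_i(1,\eta)=U_i(2,\eta)+\pi_i(\eta)$. Since $\theta_i\ge1$, the expected payment at requirement $\eta$ is
$$\mathbb E\big[U_i(\theta_i,\eta)+\theta_iQ_i(\theta_i,\eta)\big]\ge U_i(2,\eta)+\pi_i(\eta)=U_i(1,\eta).$$
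Any owner may announce $\eta_0$, so $U_i(1,\eta)\ge U_i(1,\eta_0)$. By IR, $U_i(1,\eta_0)\ge\pi_i(\eta_0)$. Sum over $i$ and use BF. ∎

**Theorem 4.** In Instance 1,
$$\mathrm{OPT}_{\rm pub}\le2a\qquad\text{and}\qquad\mathrm{OPT}_{\rm hid}\ge g(a)/750.$$
If $a\ge8\sqrt n$, then also $\mathrm{OPT}_{\rm pub}\ge a/750$. For $a=n^{3/5}$, the ratio $\mathrm{OPT}_{\rm hid}/\mathrm{OPT}_{\rm pub}$ is at least $n^{1/5}/1500$.

*Proof.* Let $\pi_0=n/a^2$. With public requirements, buy at price $2$ with probability $\rho\pi_0\le1$ from strict owners and with probability $\pi_0$ from the others. This is IC and IR, and costs at most $4n\pi_0=B$.

The function $z=1$ is a certificate at level $a$. Indeed $\langle V\rangle\le n/\pi_0=a^2$, and (C3) holds because $a\rho\pi_0\eta_0=1$ and $a\pi_0\ge1$. So $\mathrm{OPT}_{\rm pub}\le2a$.

Now take a feasible mechanism for hidden requirements, with a certificate $z$ at level $t$. Restrict attention to strict owners, whose expected number is $n/\rho$. By (C1), (C3) and Lemma 3,
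$$
\frac n\rho\le t+\frac1\rho\sum_iz_i(\eta_0)\le t+\frac{t\eta_0B}{\rho}=t+\frac{4tn}{a\rho^2}\le\frac{5tn}{a\rho^2}.
$$
The last step uses $\rho^2\le n/a$. So $t\ge a\rho/5$, and Theorem 1(i) gives the bound on $\mathrm{OPT}_{\rm hid}$.

Finally, take a feasible public mechanism with a certificate at level $t$. IR and BF give $\langle\pi\rangle\le B$. If $t\le n/2$, then (C1), Cauchy–Schwarz and (6) give
$$n^2/4\le\langle z\rangle^2\le(t^2+n)B,$$
so $t^2\ge a^2/16-n$. For $a\ge8\sqrt n$ this forces $t\ge a/5$. The same bound is immediate when $t>n/2$. Apply Theorem 1(i). ∎

*Remark (PAC accuracy).* The gap does not come from rare large errors. Take $a=n^{3/5}$, and let $u=1/8$ on strict owners and $u=0$ elsewhere. Lemma 3 gives $\langle\pi\varepsilon u\rangle\le1/2$. As in Lemma 1(b), the output law on zero data is then within total variation distance $1/2$ of the law on data whose count is binomial with mean $n^{4/5}/8$. By Chebyshev's inequality, for large $n$ no feasible mechanism for hidden requirements is within $n^{4/5}/32$ of the truth with probability $4/5$ however the data are chosen.

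*Remark (role of (A3)).* The lower bound needs the guarantee to be conditional on selection. Suppose the broker could instead claim amplification by subsampling (Balle, Barthe and Gaboardi, 2018). She could then sample everyone at rate $\pi_0$ and release (3) with $z=1$ and noise $\mathrm{Lap}(2a)$. The error would be at most $3a$, and the amplified privacy level at most $\pi_0(e^{a/(2n)}-1)\le1/a\le\eta_0$. An owner who has actually been selected does not receive that level.

**Instance 2: Correlated types.** Let $k=\lfloor\frac12\log_2n\rfloor\ge2$. An owner belongs to class $j\in\{1,\dots,k\}$ with probability $f_j$, where $f_j=2^{-j}$ for $j<k$ and $f_k=2^{1-k}$. Class $j$ has valuation $2^j$ and requirement $\frac12+\frac1{2j}$, so stricter owners are more expensive. The budget is $B=n(k+1)$. With requirements hidden, this is essentially a Roth–Schoenebeck survey with costs of equal-revenue type.

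**Theorem 5.** In Instance 2, $\mathrm{OPT}_{\rm pub}\le4$ and $\mathrm{OPT}_{\rm hid}=\Omega(\sqrt{n\log n})$.

*Proof.* With public requirements, offering $2^j$ to class $j$ buys every entry at expected cost $B$. Then $z=1$ is a certificate at level $2$.

With hidden requirements, write $U_{ij}$ and $\pi_{ij}$ for the utility and rate of owner $i$ in class $j$. Class $j$ may pose as class $j+1$, so $U_{ij}\ge U_{i,j+1}+2^j\pi_{i,j+1}$. Together with IR, this shows that her expected payment in class $1$ is at least $\frac12\sum_j2^j\pi_{ij}$. Class $1$ has probability $1/2$, and the expected payments in other classes are nonnegative. Hence
$$\sum_{i,j}2^j\pi_{ij}\le4B\le6nk.$$

Let $u=1/f_j$ on class $j$. Then $u\le\sqrt n$, $\langle u\rangle=nk$ and $\langle\pi u^2\rangle\le6nk$. Take a certificate $z$ at level $t$. If $t\le k\sqrt n/2$, then (C1) gives $\langle uz\rangle\ge nk/2$. By Cauchy–Schwarz and (6),
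$$(nk/2)^2\le6nk\,(t^2+n),$$
so $t^2\ge n(k/24-1)$. In either case $t=\Omega(\sqrt{nk})$. Apply Theorem 1(i). ∎

**Instance 3: Purchased privacy.** We return to public requirements. Call a feasible mechanism *PPEM-optimal* if it maximises $\langle\varepsilon\pi\rangle$, following ZBL's principle of purchased privacy expectation maximisation.

**Theorem 6.** For the count query, the following hold.

(i) Every PPEM-optimal rule, run separably with a suitable query, has error at most $600\,n^{2/3}\,\mathrm{OPT}_{\rm pub}$.

(ii) There are instances with fixed requirements and i.i.d. two-point valuations on which every PPEM-optimal mechanism has error $\Omega(n^{2/3})\cdot\mathrm{OPT}_{\rm pub}$.

(iii) There are instances with fixed requirements and i.i.d. uniform valuations on which SMQ has error $\Omega(\sqrt n)\cdot\mathrm{OPT}_{\rm pub}$, whichever query follows its procurement.

The proof is in Appendix B. The instances in (iii) satisfy ZBL's regularity assumption on valuations, while those in (ii) do not.

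## 7 Conclusion

For independent single-minded owners with requirements at most $1$, protected conditional on selection, hiding the requirements costs a worst-case factor $\Theta(n^{1/5})$ in the error of linear predictors under product priors. Under general priors it costs $\Theta(\sqrt{n\log n})$. No choice of auction or estimator avoids these losses, and offers that ignore the announced requirement already attain both orders. We have not treated median queries, or procurement that adapts to entries already collected. Both remain open.

## Appendix A. Proof of Theorem 3

Take a feasible public mechanism with error $\alpha$, rates $\pi$ and a certificate $z$ at level $t=150\alpha$. Let $B_i$ be its expected payment to owner $i$. Then $B_i\ge0$ by IR, and $\sum_iB_i\le B$. Put $\Lambda=2+\ln n$ and $\tau=\sqrt{n/\Lambda}$.

*Well-sampled types.* Let $H=\{\pi\ge1/2\text{ and }z\ge1/2\}$. On $H$, (C3) gives $w\le2t\varepsilon$. By (C1), $\langle w\mathbf 1_{z<1/2}\rangle\le2t$. Since $V\ge1-\pi$, (C2) and Cauchy–Schwarz give $\langle w\mathbf 1_{\pi<1/2}\rangle\le t\sqrt{2n}$.

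Let $m_i(\eta)$ be the least $m$ with $\Pr(\theta_i\le m\mid\varepsilon_i=\eta)\ge1/4$. For $(i,\eta)\in H$, the owner is selected while having $\theta_i\ge m_i(\eta)$ with conditional probability at least $1/2-1/4$. IR therefore gives
$$
\mathbb E[m_i\mathbf 1_H]\le4B_i. \tag{7}
$$
Let $H'=\{(i,\eta)\in H:m_i(\eta)\le\tau B_i\}$. By (7) and Markov's inequality, $\Pr((i,\varepsilon_i)\in H\setminus H')\le4/\tau$ for each $i$.

*The mechanism.* Draw independent $Y_i$ uniformly from $(0,1]$. Offer owner $i$ the take-it-or-leave-it price
$$r_i=\min\{\tau B_i,\ B_i/(\Lambda Y_i)\},$$
whatever requirement she announces. This is separable, IC and IR. It meets the budget because
$$\mathbb Er_i=\frac{B_i}{\Lambda}\big(1+\ln\sqrt{n\Lambda}\big)\le B_i .$$

Let $\pi'$ be its rates. On $H'$ we have $\pi'_i\ge\frac14\Pr(r_i\ge m_i)$, so
$$
\frac1{\pi'_i}\le4\max\Big\{1,\frac{\Lambda m_i}{B_i}\Big\}\le4\sqrt{n\Lambda}. \tag{8}
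$$
If $B_i=0$, then $m_i=0$ on $H$ by (7), and we read $m_i/B_i$ as $0$. By (7) and (8), $\mathbb E[\mathbf 1_{H'}/\pi'_i]\le4(1+4\Lambda)\le18\Lambda$.

*The certificate.* We check that $z'=\mathbf 1_{H'}$ is a certificate for $\pi'$ at level $T=8t\sqrt{n\Lambda}$. Using $w_i\le t$ and $\Lambda\ge2$:

- (C1): $\langle w(1-z')\rangle\le2t+t\sqrt{2n}+4nt/\tau\le T$.
- (C2): $\langle w^2V(z',\pi')\rangle\le nt^2(18\Lambda+1)\le T^2$.
- (C3): on $H'$, $w/(\pi'\varepsilon)\le2t\cdot4\sqrt{n\Lambda}=T$.

By Theorem 1(ii), the error is at most $2T=2400\sqrt{n\Lambda}\,\alpha$. ∎

## Appendix B. Proof of Theorem 6

(i) Let a feasible mechanism have error $\alpha$, rates $\pi$ and a certificate $z$ at level $t=150\alpha\ge1$. Let $\pi^*$ be PPEM-optimal rates. Since $\varepsilon\le1$ and $V\ge1-\pi$,
$$\langle\varepsilon(1-\pi^*)\rangle\le\langle\varepsilon(1-\pi)\rangle\le t^2.$$
Let $G=\{\varepsilon\ge1/(2t)\}$. Then $\langle(1-\pi^*)\mathbf 1_G\rangle\le2t^3$. Outside $G$, (C3) gives $z<1/2$, so $\langle\mathbf 1_{G^c}\rangle\le2t$ by (C1).

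Let $z'$ be the indicator of $G\cap\{\pi^*\ge1/2\}$. Then
$$\langle1-z'\rangle\le2t+4t^3\le6t^3,\qquad\langle V(z',\pi^*)\rangle\le6t^3+4t^3,\qquad z'\le4t\pi^*\varepsilon .$$
So $z'$ is a certificate for $\pi^*$ at level $6t^3$. The zero function is a certificate at level $n$. Since $\min\{6t^3,n\}\le2n^{2/3}t$, Theorem 1(ii) gives error at most $600n^{2/3}\alpha$.

For (ii) and (iii), let $n$ be even. Half of the owners have requirement $1$, and we call them *tolerant*. The other half are *strict*. A mechanism that never selects a strict owner has error at least $n/4$, because it cannot distinguish two datasets whose counts differ by $n/2$.

(ii) Let $n\ge8$ and $\gamma=n^{-1/3}$. Strict owners have requirement $\gamma/4$. Each valuation is $3$ with probability $\gamma$ and $1$ otherwise. The budget is $B=n(1-\gamma)$. Offering price $1$ to everyone gives rates $1-\gamma$, for which $z=1$ is a certificate at level $8n^{1/3}$. So $\mathrm{OPT}_{\rm pub}\le16n^{1/3}$.

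Suppose an owner is selected with probability $x$ at valuation $1$ and $y$ at valuation $3$. IC forces $y\le x$. Under IC and IR, the least payments at these two valuations are $x+2y$ and $3y$. Her rate is thus $(1-\gamma)x+\gamma y$, at a least expected cost of $(1-\gamma)x+(2+\gamma)y$.

Money spent on a strict owner buys at most $\gamma/4$ of privacy per unit. Money spent on a tolerant owner whose rate is below $1$ can buy at least $\gamma/(2+\gamma)>\gamma/4$ per unit, by raising first $x$ and then $y$. Bringing all tolerant owners to rate $1$ costs $3n/2>B$. A PPEM-optimal mechanism therefore never selects a strict owner, and its error is at least $n^{2/3}\,\mathrm{OPT}_{\rm pub}/64$.

(iii) Strict owners have requirement $1/4$, valuations are uniform on $[1,2]$, and $B=n/2$. SMQ offers owner $i$ a price $1+\pi_i$, where the $\pi_i\in[0,1]$ maximise $\sum_i\varepsilon_i\pi_i$ subject to $\sum_i\pi_i(1+\pi_i)=B$.

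The marginal cost $1+2\pi_i$ lies in $[1,3]$. So a unit of money buys at least $1/3$ of privacy from a tolerant owner and at most $1/4$ from a strict one. Bringing all tolerant owners to rate $1$ costs $n>B$. Hence SMQ almost surely selects no strict owner, and its error is at least $n/4$.

In contrast, buying from each owner at price $2$ with probability $1/4$ costs $B$. For these rates $z=1$ is a certificate at level $\max\{16,\sqrt{3n}\}$, so $\mathrm{OPT}_{\rm pub}=O(\sqrt n)$. ∎
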